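# A SHORT PROOF OF THE MODERATE DEVIATION PRINCIPLE FOR SAMPLE QUANTILES AND ORDER STATISTICS UNDER m-DEPENDENCE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the moderate deviation principle of Wu, Wang, and Hu for sample quantiles and central order statistics of a stationary $m$-dependent sequence. The marginal distribution function is assumed to be continuous, with a positive derivative at the quantile. A one-step recursion for the moment generating function replaces the blocking argument, and the only limit theorem quoted is the Gärtner–Ellis theorem. We also prove that the variance constant in the rate is strictly positive.

**Keywords:** moderate deviation, moment generating function, order statistics, sample quantiles, stationary $m$-dependent sequence

## 1. INTRODUCTION

Quantiles can be estimated without moment assumptions, and this makes them a standard measure of location and of risk. A moderate deviation principle describes how unlikely an estimation error is when its size lies between the central limit scale $n^{-1/2}$ and a constant.

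We begin with the definitions. Let $m\ge 0$ be a fixed integer. A sequence $\{X_n,n\ge1\}$ is *$m$-dependent* if the families $\{X_i,i\in A\}$ and $\{X_j,j\in B\}$ are independent as soon as $|i-j|>m$ for all $i\in A$ and $j\in B$. It is *stationary* if shifting the indices leaves its finite-dimensional distributions unchanged. Write $F$ for the distribution function of $X_1$, and $F_n$ for the empirical distribution function of $X_1,\dots,X_n$. For $0<p<1$, the $p$-quantile and the sample $p$-quantile are

$$\xi_p=\inf\{x:F(x)\ge p\},\qquad \hat\xi_{np}=\inf\{x:F_n(x)\ge p\}.$$

The order statistics of the sample are $X_{(1)}\le\dots\le X_{(n)}$. Throughout, $\{b_n\}$ is a positive sequence with

$$b_n\to\infty\quad\text{and}\quad b_n/\sqrt n\to0. \tag{1.1}$$

Bahadur [2] linearized the sample quantile of independent observations, and Sen [14] extended this to $m$-dependent ones. Moderate deviations in the independent case are due to Xu and Miao [17] for sample quantiles and to Miao, Chen, and Xu [12] for order statistics; see Fan [8] for refinements. Their results can be stated together as follows.

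**THEOREM 1.1** ([12,17]): *Let $\{X_n\}$ be independent and identically distributed. Suppose that $F$ is continuous and has a continuous density $f$ near $\xi_p$, with $f(\xi_p)>0$. If (1.1) holds and $k=np+o(b_n\sqrt n)$, then for every $r>0$,*

$$\lim_{n\to\infty}\frac1{b_n^2}\log P\Big(\frac{\sqrt n}{b_n}|X_{(k)}-\xi_p|\ge r\Big)=-\frac{f^2(\xi_p)r^2}{2p(1-p)},$$

*and the same is true with $\hat\xi_{np}$ in place of $X_{(k)}$.*

Wu, Wang, and Hu [16] extended Theorem 1.1 to stationary $m$-dependent sequences. As in the independent case, they turn the problem into one about a sum of indicators and apply the Gärtner–Ellis theorem. The main work is to evaluate the moment generating function of that sum. They split it into long blocks, short blocks and a remainder, introduce two auxiliary sequences tending to infinity, and apply Hölder's inequality once for an upper bound and once for a lower bound.

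General results offer other routes. Chen [4] and Dedecker et al. [5] treat partial sums of a fixed sequence, whereas the indicators here change with $n$. Such arrays can be handled by combining the cumulant bounds of Féray, Méliot, and Nikeghbali [9, Chapter 9], which rest on counting spanning trees, with the theorem of Döring and Eichelsbacher [7]. For the approach through Stein's method, see Raič [13] and Cai, Zhang, and Zhang [3].

Our purpose is to prove the theorems of [16] without blocks, cumulants or Stein's equation. We keep the reduction to indicators and the Gärtner–Ellis theorem. The moment generating function is then found by adding one summand at a time, using one Taylor expansion and two independence relations. Remark 2 explains what this argument owes to earlier work.

Section 2 states the results, Section 3 derives them from three lemmas, and Section 4 proves the two lemmas that concern dependence. We write $\log$ for the natural logarithm, $\lceil x\rceil$ for the least integer not below $x$, and $I(A)$ for the indicator of $A$.

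## 2. MAIN RESULTS

Put

$$\eta_i=I(X_i\ge\xi_p)-P(X_i\ge\xi_p),\qquad \delta^*=E\eta_1^2+2\sum_{i=1}^mE\eta_1\eta_{i+1}.$$

The first theorem concerns sample quantiles.

**THEOREM 2.1:** *Let $\{X_n,n\ge1\}$ be stationary and $m$-dependent, and let $0<p<1$. Suppose that $F$ is continuous and is differentiable at $\xi_p$, with $f(\xi_p):=F'(\xi_p)>0$. Let $\{b_n\}$ satisfy (1.1). Then $\delta^*>0$, and for every $r>0$,*

$$\lim_{n\to\infty}\frac1{b_n^2}\log P\Big(\frac{\sqrt n}{b_n}|\hat\xi_{np}-\xi_p|\ge r\Big)=-\frac{f^2(\xi_p)r^2}{2\delta^*}.$$

The second concerns order statistics.

**THEOREM 2.2:** *Under the assumptions of Theorem 2.1, let $k=k_n\in\{1,\dots,n\}$ satisfy $k=np+o(b_n\sqrt n)$. Then for every $r>0$,*

$$\lim_{n\to\infty}\frac1{b_n^2}\log P\Big(\frac{\sqrt n}{b_n}|X_{(k)}-\xi_p|\ge r\Big)=-\frac{f^2(\xi_p)r^2}{2\delta^*}.$$

*Remark 1:* These statements contain Theorems 2.1 and 2.2 of [16], where a continuous density near $\xi_p$ is assumed. The inequality $\delta^*>0$ is asserted in [16] without an argument. It needs one, because the asymptotic variance of a nonconstant stationary $m$-dependent sequence can vanish. Lemma 3.3 supplies it, and is used for nothing else.

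## 3. PROOFS OF MAIN RESULTS

We use three lemmas. The first is the Gärtner–Ellis theorem [6, Theorem 2.3.6], with speed $b_n^2$, in the special case of a quadratic limit. It involves no assumption on dependence.

**LEMMA 3.1:** *Let $b_n\to\infty$, $\mu\in\mathbb R$ and $\delta>0$. Suppose that real random variables $T_n$ satisfy*

$$\lim_{n\to\infty}\frac1{b_n^2}\log Ee^{\lambda b_n^2T_n}=\mu\lambda+\frac{\delta\lambda^2}{2}\qquad\text{for all }\lambda\in\mathbb R.$$

*Then for every open or closed half-line $H$,*

$$\lim_{n\to\infty}\frac1{b_n^2}\log P(T_n\in H)=-\inf_{y\in H}\frac{(y-\mu)^2}{2\delta}.$$

The other two are proved in Section 4.

**LEMMA 3.2:** *Let $\{Y_i,i\ge1\}$ be stationary and $m$-dependent, with $EY_1=0$ and $|Y_1|\le1$. Put $S_n=Y_1+\dots+Y_n$ and $\delta=EY_1^2+2\sum_{i=1}^mEY_1Y_{i+1}$. There are constants $c,C>0$, depending only on $m$, such that for all $n\ge1$ and $|t|\le c$,*

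$$\Big|\log Ee^{tS_n}-\frac{n\delta t^2}{2}\Big|\le C\big(t^2+n|t|^3\big).$$

**LEMMA 3.3:** *If $\{X_n,n\ge1\}$ is stationary and $m$-dependent, $F$ is continuous and $0<p<1$, then $\delta^*>0$.*

**Proof of Theorems 2.1 and 2.2:** Lemma 3.3 gives $\delta^*>0$. Since $\hat\xi_{np}=X_{(\lceil np\rceil)}$ and $\lceil np\rceil=np+o(b_n\sqrt n)$, it suffices to prove Theorem 2.2.

Fix $s\in\{-r,r\}$ and set

$$x_n=\xi_p+\frac{sb_n}{\sqrt n},\qquad T_n=\frac{1}{b_n\sqrt n}\Big(\sum_{i=1}^nI(X_i\le x_n)-k\Big).$$

Then $X_{(k)}\le x_n$ if and only if $T_n\ge0$. Because $F$ is continuous, almost surely no observation equals $x_n$. Hence

$$P(X_{(k)}\le x_n)=P(T_n\ge0),\qquad P(X_{(k)}\ge x_n)=P(T_n<0). \tag{3.1}$$

Moreover, $F(\xi_p)=p$ and $F$ is differentiable at $\xi_p$, so

$$ET_n=\frac{n(F(x_n)-p)+(np-k)}{b_n\sqrt n}\longrightarrow sf(\xi_p).$$

For each $n$, the sequence $Y_i=I(X_i\le x_n)-F(x_n)$ satisfies the assumptions of Lemma 3.2. Call its variance constant $\delta_n$. As $n\to\infty$, each $Y_i$ tends almost surely to $-\eta_i$, so $\delta_n\to\delta^*$ by bounded convergence. For fixed $\lambda\in\mathbb R$, Lemma 3.2 with $t=\lambda b_n/\sqrt n\to0$ gives

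$$\frac1{b_n^2}\log Ee^{\lambda b_n^2T_n}=\lambda ET_n+\frac{\delta_n\lambda^2}{2}+O\Big(\frac{\lambda^2}{n}+\frac{|\lambda|^3b_n}{\sqrt n}\Big)\longrightarrow sf(\xi_p)\lambda+\frac{\delta^*\lambda^2}{2}.$$

Apply Lemma 3.1, taking $H=[0,\infty)$ when $s=-r$ and $H=(-\infty,0)$ when $s=r$. In both cases the infimum equals $f^2(\xi_p)r^2/(2\delta^*)$. By (3.1),

$$\lim_{n\to\infty}\frac1{b_n^2}\log P\Big(\pm\frac{\sqrt n}{b_n}(X_{(k)}-\xi_p)\ge r\Big)=-\frac{f^2(\xi_p)r^2}{2\delta^*}$$

for either sign. The two-sided probability lies between the larger of these two probabilities and twice that value, which proves the theorem. ∎

## 4. PROOFS OF LEMMAS 3.2 AND 3.3

**Proof of Lemma 3.2:** Set $Y_i=S_i=0$ for $i\le0$, and let $M_j=Ee^{tS_j}$, where $|t|\le1$. Every $O(\cdot)$ below holds with a nonrandom constant depending only on $m$. For $j\ge1$, put

$$U_j=Y_{j-m}+\dots+Y_{j-1},\qquad W_j=(U_j+Y_j)^2-U_j^2=Y_j^2+2Y_jU_j.$$

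The sums $S_{j-1}$, $S_{j-m-1}$ and $S_{j-2m-1}$ differ from one another by at most $2m$. Therefore

$$e^{tS_{j-1}},\ e^{tS_{j-m-1}}\text{ and }e^{tS_{j-2m-1}}\text{ agree up to factors }1+O(|t|). \tag{4.1}$$

Taylor's formula, followed by (4.1), gives

$$\begin{aligned}
e^{tS_j}-e^{tS_{j-1}}&=\big(e^{t(U_j+Y_j)}-e^{tU_j}\big)e^{tS_{j-m-1}}\\
&=\Big(tY_j+\frac{t^2}{2}W_j+O(|t|^3)\Big)e^{tS_{j-m-1}}\\
&=tY_je^{tS_{j-m-1}}+\Big(\frac{t^2}{2}W_j+O(|t|^3)\Big)e^{tS_{j-2m-1}}.
\end{aligned}$$

By $m$-dependence, the centered variable $Y_j$ is independent of $S_{j-m-1}$, and $W_j$ is independent of $S_{j-2m-1}$. Take expectations, and use (4.1) to replace $M_{j-2m-1}$ by $M_{j-1}$. This yields

$$\frac{M_j}{M_{j-1}}=1+\frac{t^2}{2}EW_j+O(|t|^3). \tag{4.2}$$

Since $|W_j|\le2m+1$, there is $c\in(0,1]$, depending only on $m$, such that for $|t|\le c$,

$$\log M_j-\log M_{j-1}=\frac{t^2}{2}EW_j+O(|t|^3).$$

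Stationarity gives $EW_j=\delta$ for $j>m$, and $EW_j=\delta+O(1)$ for $j\le m$. Summing over $j=1,\dots,n$ proves the lemma. ∎

**Proof of Lemma 3.3:** We have $\delta^*=\lim_n n^{-1}E(\eta_1+\dots+\eta_n)^2\ge0$, and $\delta^*=p(1-p)$ if $m=0$. Suppose, then, that $m\ge1$ and $\delta^*=0$. By Kolmogorov's extension theorem, we may index the stationary $m$-dependent sequence $\{\eta_i\}$ by $\mathbb Z$. For $\ell\in\{m,m+1\}$, consider the nested sums

$$D_j=\sum_{i=1-jm}^{\ell+jm}\eta_i,\qquad j\ge0.$$

If $\eta_i$ occurs in $D_{j-1}$, then all of $\eta_{i-m},\dots,\eta_{i+m}$ occur in $D_j$, so $E\eta_iD_j=\delta^*=0$. Thus the $D_j$ are pairwise orthogonal, and for $j\ge1$,

$$ED_j^2=E(D_j-D_{j-1})D_j\le2m(2m+1).$$

Consequently $(D_1+\dots+D_L)/L\to0$ in mean square as $L\to\infty$. In other words,

$$R_L:=\frac1L\sum_{j=1}^L(D_0-D_j)\longrightarrow D_0\quad\text{in mean square}.$$

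Now $R_L$ is a linear combination of $\eta_0,\eta_{-1},\dots$ plus a linear combination of $\eta_{\ell+1},\eta_{\ell+2},\dots$, with coefficients that do not depend on $\ell$. The two parts are independent because $\ell\ge m$. By stationarity, the law of $R_L$ is therefore the same for $\ell=m$ and $\ell=m+1$, and so is the law of its limit $D_0$.

However, each $\eta_i$ takes values in $p+\mathbb Z$, so $D_0$ takes values in $\ell p+\mathbb Z$. The sets $mp+\mathbb Z$ and $(m+1)p+\mathbb Z$ are disjoint because $0<p<1$. This contradiction shows that $\delta^*>0$. ∎

*Remark 2:* The estimate in Lemma 3.2 is not new as a statement: it also follows by summing the cumulant bounds of [9]. Factoring the transform of an $m$-dependent sum into successive ratios is an idea of Heinrich [10]. Discarding first one neighborhood of a summand and then a larger one is familiar from Stein's method [15].

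The closest recent argument that we know is [3, Lemma 3.1], which treats general local dependence by differentiating the logarithm of the transform and estimating moments under tilted measures. In our setting that lemma requires $n|t|^3$ to be small, although its method can be adapted to remove this restriction for bounded summands. The simplification here comes from (4.1). For real $t$ and bounded summands, this pointwise comparison closes the recursion (4.2) in a single step, with no derivatives of the transform, tilted moments or inductive bounds on the ratios.

As for Lemma 3.3, Janson [11, Corollary 1.4] showed that when the asymptotic variance vanishes, the centered partial sums of all lengths $n\ge m$ have the same law. The averaging above is a direct proof of the case we need, along lines indicated in [11, Remark 2.1]. A related obstruction to bounded fluctuations of integer counts appears in Aizenman, Goldstein, and Lebowitz [1].
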